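# A Short Proof of the (1+α) Guarantee for the Chance-Constrained Generalized Assignment Problem

Claude

*Autonomous unpublished manuscript*

Abstract— **In the chance-constrained generalized assignment problem (CC-GAP), tasks are divided among robots, and each robot must stay within its resource budget with a prescribed probability. Yang and Chakraborty showed that an α-approximation algorithm for the ordinary knapsack problem yields an α-approximation for one robot and a (1+α)-approximation for the team. We give a short, self-contained proof of both guarantees in their model, where consumptions are independent with nonnegative means and a budget must cover the total mean plus a fixed nonnegative multiple of the standard deviation. We replace their two-phase geometric search by a single loop, whose correctness and termination both follow from the signs of the two sides of one inequality. The data may be real numbers, and the budgets are respected exactly. If the means are integers, a robot with budget W needs at most 2⌈W⌉+1 knapsack calls.**

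## I. Introduction

A robot that carries parts around a factory learns how much energy a delivery costs only after making it. A planner must therefore leave a safety margin in each battery while collecting as much payoff as possible. The margin grows like the square root of the total variance, so knapsack algorithms do not apply directly.

Yang and Chakraborty [1] formalized this as CC-GAP: *choose disjoint sets of tasks, one per robot, of maximum total payoff, such that each robot stays within its budget with probability at least $p$.* The case of one robot is the chance-constrained knapsack problem (CC-KNAP). Their main result converts any α-approximate knapsack subroutine into an α-approximation for CC-KNAP and a $(1+\alpha)$-approximation for CC-GAP.

Their argument for CC-KNAP covers the region under a parabola in two phases. The first rotates a line. The second recursively intersects the parabola with lines whose slopes are perturbed by a small $\epsilon$ to prevent cycling. Termination of this recursion is not proved in [1]. The passage to many robots is an induction whose inductive step is deferred to [3].

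**Contributions:** We prove both guarantees without using any earlier result. The key is to write the knapsack constraints in the quadratic form (3) below. A sign check then shows that these knapsacks miss no feasible set, and that every infeasible answer provides a new point at which to refine the search. The two phases, the intersection points, the perturbation and the geometric covering argument are no longer needed.

Our single-robot search is thus a simplified replacement for that of [1]. The outer loop is unchanged, and we analyze it by the standard greedy argument, which is one summation. For integer means we also obtain an explicit bound on the number of knapsack calls, a quantity that [1] studies only by simulation.

## II. Related Work

The closest work is [1], which takes its single-robot search from [2]. The use of chords of the parabola as knapsack constraints comes from these papers. Replacing a nonconvex function by its chord and subdividing at the relaxed solution is a classical device of global optimization, due to Falk and Soland [4], [5]. As we recall it, Xu et al. [6] also square the capacity constraint and interpolate the squared slack piecewise linearly, within an integer programming method for bin packing. We claim none of these devices as new. Our contribution is the short argument of Lemmas 1 and 2, which needs no convergence analysis and allows an approximate subroutine.

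There are other routes to CC-KNAP. Goyal and Ravi [7] give a PTAS, and Shabtai et al. [8] give an FPTAS that relaxes the budget. Neither is a reduction that preserves the ratio of a given subroutine. Ryu and Park [9] solve CC-KNAP exactly through ordinary knapsacks, in pseudo-polynomial time for integer data. Their proof uses polyhedral approximations of an ellipsoid, error estimates and a decomposition theorem for robust knapsacks.

A single tangent to the parabola suffices if the variance of an optimal solution is known; see [1, Lemma 1] and, for the fractional problem, [10, Proposition 6]. That observation leaves the problem of finding the variance, or of trying every candidate. The loop below generates its parameters from the subroutine's own answers.

The outer loop is due to Cohen, Katzir and Raz [3], who analyze it by a local-ratio induction. It is also a case of the locally greedy algorithm of Fisher, Nemhauser and Wolsey [11], which Goundan and Schulz [12] extended to approximate oracles and applied to separable assignment. Our proof of Lemma 4 is that greedy argument, written in terms of prices.

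## III. Problem Formulation

For a vector $y$ indexed by tasks and a set $S$ of tasks, write $y(S)=\sum_{j\in S}y_j$.

### A. Chance-constrained generalized assignment problem

There are $n_r$ robots and $n_t$ tasks. Robot $i$ has budget $W_i\ge0$. On task $j$ it earns $a_{ij}$ and consumes a random amount with mean $\mu_{ij}\ge0$ and variance $\sigma_{ij}^2$. The consumptions are independent. Fix $C\ge0$ and put $v_{ij}=C^2\sigma_{ij}^2$. A set $S$ is *feasible* for robot $i$ if

$$\mu_i(S)+\sqrt{v_i(S)}\le W_i. \tag{1}$$

This is the constraint used in [1], where the sign conditions above are implicit. For Gaussian consumptions and $1/2\le p<1$, it is exactly the chance constraint, with $C=\Phi^{-1}(p)$. When only means and variances are known, [1] takes $C=\sqrt{p/(1-p)}$. Our proofs use only (1).

CC-GAP asks for pairwise disjoint sets $T_1,\dots,T_{n_r}$, with $T_i$ feasible for robot $i$, that maximize $\sum_i a_i(T_i)$. As in [1], the data are real numbers and arithmetic is exact.

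### B. Chance-constrained knapsack problem

Fix a robot and drop its index. Given profits $q_j\ge0$, CC-KNAP asks for a feasible set $S$ maximizing $q(S)$. (Tasks of negative profit can be discarded beforehand.)

Call $s(S)=W-\mu(S)$ the *slack* of $S$. Then $S$ is feasible exactly when

$$s(S)\ge0\qquad\text{and}\qquad s(S)^2-v(S)\ge0. \tag{2}$$

For $0\le l\le W$ and $u>l$, let $K(l,u)$ be the family of all sets $S$ with

$$s(S)^2-v(S)\ \ge\ \big(s(S)-l\big)\big(s(S)-u\big). \tag{3}$$

The squares cancel, leaving

$$(l+u)\,s(S)\ \ge\ v(S)+lu. \tag{4}$$

So $K(l,u)$ is an ordinary knapsack, with weights $(l+u)\mu_j+v_j\ge0$ and capacity $lW+u(W-l)\ge0$.

*Lemma 1:*

(a) If $S$ is feasible and $l\le s(S)\le u$, then $S\in K(l,u)$.

(b) If $S\in K(l,u)$ is infeasible, then $l<s(S)<u$.

*Proof:* (a) The left side of (3) is nonnegative and the right side is nonpositive.

(b) By (4), $s(S)\ge0$. Since (2) fails, the left side of (3) is negative. Hence so is the right side. ■

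## IV. Solution Approach

We first solve CC-KNAP using the knapsacks $K(l,u)$, and then let the robots use this solution one after another.

*Definition 1:* For $\alpha\ge1$, a solution of a maximization problem is *α-approximate* if it satisfies the constraints and α times its value is at least the optimum.

Throughout, KNAP is any subroutine that returns an α-approximate solution to a 0–1 knapsack problem with nonnegative profits, weights and capacity.

### A. Algorithm for CC-KNAP

The algorithm keeps a set $B$ of breakpoints and solves one knapsack for each gap between them. (Starting from $W+1$ rather than $W$ merely allows $W=0$.)

**Algorithm 1** (CC-KNAP with profits $q$)

1. Set $B=\{0,\,W+1\}$.
2. For each pair $l<u$ of consecutive elements of $B$ not yet treated, let $S_{l,u}$ be the answer of KNAP on $K(l,u)$ with profits $q$.
3. If $S_{l,u}$ is infeasible for some consecutive pair, choose one such pair, insert $s(S_{l,u})$ into $B$, and go to step 2.
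4. Return the most profitable $S_{l,u}$ over all consecutive pairs.

*Lemma 2:* Algorithm 1 terminates and returns an α-approximate solution of CC-KNAP.

*Proof:* By Lemma 1(b), each inserted slack lies strictly between two consecutive elements of $B$, so it is new. It is also at most $W$, so the new knapsacks are defined. There are only finitely many slacks, so the algorithm terminates. Its output $S$ is feasible by step 3.

Any feasible set $T$ has $0\le s(T)\le W$, so $l\le s(T)\le u$ for some consecutive pair of the final $B$. Lemma 1(a) gives $T\in K(l,u)$, and hence $q(T)\le\alpha\,q(S_{l,u})\le\alpha\,q(S)$. ■

### B. Algorithm for CC-GAP

Each task has a price $\pi_j$, equal to the payoff that it currently earns. A robot values a task by the amount by which it could raise that price. This is Algorithm 3 of [1], whose updated payoffs are the differences $a_{ij}-\pi_j$.

**Algorithm 2** (CC-GAP)

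1. Start with all tasks unassigned and all $\pi_j=0$.
2. For $i=1,\dots,n_r$:
   - Put $q_{ij}=\max\{a_{ij}-\pi_j,\,0\}$ for all $j$.
   - Run Algorithm 1 for robot $i$ with profits $q_i$, obtaining $S_i$.
   - For each $j\in S_i$ with $q_{ij}>0$, give task $j$ to robot $i$, taking it from any previous holder, and set $\pi_j=a_{ij}$.
3. Return the assignment.

*Lemma 3: (Feasibility)* The returned sets are disjoint, and each is feasible for its robot.

*Proof:* A task never has two holders. Robot $i$ ends with a subset of the feasible set $S_i$, and removing tasks cannot increase the left side of (1). ■

*Lemma 4: (Optimality)* The payoff $A$ of the returned assignment satisfies $(1+\alpha)A\ge\mathrm{OPT}$.

*Proof:* Let $\pi$ denote the final prices. Robot $i$ raises the sum of the prices by exactly $q_i(S_i)$, so

$$A=\sum_j\pi_j=\sum_i q_i(S_i).$$

Prices never decrease, so $\pi_j\ge0$ and $a_{ij}\le\pi_j+q_{ij}$ for all $i,j$. Let $T_1,\dots,T_{n_r}$ be an optimal assignment. These sets are disjoint, and $q_i(T_i)\le\alpha\,q_i(S_i)$ by Lemma 2. Therefore

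$$\mathrm{OPT}=\sum_i a_i(T_i)\ \le\ \sum_i\pi(T_i)+\sum_i q_i(T_i)\ \le\ A+\alpha A.\qquad ■$$

Lemmas 2–4 prove the main result.

*Theorem 1:* Consider constraint (1) with real data and $\mu_{ij},W_i,C\ge0$. Given any α-approximation algorithm for the ordinary knapsack problem, Algorithm 1 computes an α-approximate solution of CC-KNAP, and Algorithm 2 computes a $(1+\alpha)$-approximate solution of CC-GAP. Both make finitely many knapsack calls. In particular, an exact subroutine gives an optimal solution of CC-KNAP and a 2-approximate solution of CC-GAP.

*Remark (the search of [1]):* For $C>0$, constraint (4) is the risk-averse knapsack of [1] with $\lambda=C^2/(l+u)$ and $W'=W-lu/(l+u)$. Its boundary is the line through the points of the parabola at which $\sqrt v=l$ and $\sqrt v=u$. If $T$ is feasible and $t=\sqrt{v(T)}$ lies in $[l,u]$, then $T$ satisfies (4), because

$$v(T)+lu=t^2+lu\le(l+u)\,t\le(l+u)\,s(T).$$

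The last step of the proof of Lemma 2 therefore applies to any search that stops with feasible answers on chords spanning the variances of all feasible sets. The search of [1] is designed to stop in this state. Whenever it does, Lemmas 3 and 4 apply to it unchanged.

## V. Computational Cost

Algorithm 1 makes one initial call to KNAP and two more per insertion. The inserted numbers are distinct, and each equals $W-\mu(S)$ for a set with $0\le\mu(S)<W$. So it makes at most $2N+1$ calls, where $N$ is the number of distinct subset sums of the means in $[0,W)$.

If the means are integers, then $N\le\lceil W\rceil$, and Algorithm 2 makes at most

$$\sum_{i=1}^{n_r}\big(2\lceil W_i\rceil+1\big)$$

calls, whatever the variances, the payoffs and the number of tasks. For general means we have only $N\le2^{n_t}$. Like [1], we do not claim a polynomial bound.

Given the $v_{ij}$, the algorithms use only addition, subtraction, multiplication and comparison outside KNAP, since feasibility can be tested by (2). If the $a_{ij}$, $\mu_{ij}$, $v_{ij}$ and $W_i$ are rational, every instance passed to KNAP is rational and has size polynomial in the input.

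## VI. Conclusion

The guarantee of Yang and Chakraborty rests on two inequalities. Inequality (3) reduces the problem of one robot to finitely many ordinary knapsacks with no loss in the ratio. The inequality $a_{ij}\le\pi_j+q_{ij}$, summed over an optimal assignment, passes from one robot to the team and adds 1 to the ratio. We leave open whether breakpoints can be chosen so that polynomially many knapsack calls always suffice.
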